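# Sharp Generalization Error Bounds for Long-Only Portfolios with a Norm Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gotoh and Takeda (2011) observed that a norm constraint improves index tracking even when short sales are already prohibited. In this paper, we determine the worst-case effect of the two constraints for $T$ i.i.d. observations of $n$ returns in $[-1,1]$. First, we show that with high probability the in-sample and out-of-sample root mean squared tracking errors of every long-only portfolio $\pi$ differ by $O(\sqrt{K\log(eT/K)/T})$, where $K=\min\{T,\log(en\|\pi\|_2^2)\}$. The same bound divided by $\sqrt{1-\beta}$ holds for the conditional value-at-risk (CVaR) at all levels $\beta$ simultaneously. For sufficiently many assets, neither uniform bound can be improved beyond a constant factor. Second, for nearly replicable indices and $T^3\le n\le\exp(T^{1/4})$, we show that long-only least squares misses the minimax rate by a factor of exact order $\log T$. No tuning of a Euclidean norm constraint removes this factor in general, whereas a $p$-norm constraint does. Third, the main inequality implies that $O(k\log(ek)\log(eN/k))$ random rows of a bounded unitary matrix of order $N$ have the restricted isometry property of order $k$ at fixed distortion and confidence. This improves the bound of Haviv and Regev (2017) and matches the known lower bound for Walsh matrices in its range of validity.

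**Keywords:** portfolio optimization; norm constraint; short-sale constraint; tracking portfolio; CVaR; restricted isometry property

## 1 Introduction

Portfolios are often estimated from fewer observations than there are assets. Two remedies for the resulting overfitting are the short-sale constraint (Jagannathan and Ma 2003) and the norm constraint (DeMiguel et al. 2009). Gotoh and Takeda (2011) supported the latter with nonparametric generalization error bounds based on the value-at-risk (VaR) and CVaR. They also found experimentally that a tuned Euclidean constraint $\|\pi\|_2\le C$ improves the tracking performance of long-only portfolios.

Their bounds, which they note are not tight, do not explain this finding. The bounds make no use of the short-sale constraint, and they involve the squared Euclidean radius of the return vector, which is typically of order $n$. Two questions thus remain. How large can the out-of-sample error be when both constraints are imposed? And what does the norm constraint add?

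Partial answers are available. For bounded returns, the short-sale constraint gives an excess mean squared error (MSE) of order $\sqrt{\log n/T}$ (Fan, Zhang and Yu 2012). Long-only least squares is minimax when the best attainable error is unrestricted (Lecué 2013). Dimension-dependent bounds for CVaR that allow heavy tails are given by Mulumudi et al. (2026).

In index tracking, however, the best attainable error is small, and the relevant rates are close to $1/T$. In this regime, the general bound of Srebro, Sridharan and Tewari (2010) gives $K\log^3T/T$ with $K=\log(enC^2)$.

The correct power of the logarithm also matters in compressed sensing. Long-only portfolios with $\|\pi\|_2^2\le1/k$ are essentially convex combinations of $k$-sparse vectors. A uniform bound for them therefore determines how many random Fourier coefficients preserve the norms of all sparse vectors of length $N$. After Candès and Tao (2006), Rudelson and Vershynin (2008) and Bourgain (2014), Haviv and Regev (2017) showed that $O(k\log^2k\log N)$ coefficients suffice. This is the best earlier bound known to us. Błasiok et al. (2023) proved the lower bound $\Omega(k\log k\log(N/k))$ for Walsh matrices.

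The contributions of this paper are as follows:

- We prove a generalization error bound for bounded Lipschitz losses and any strongly convex regularizer. It contains a single logarithm of $T$, which is necessary. It yields bounds for the tracking error, VaR and CVaR that remain valid when $C$ and $\beta$ are tuned on the data.
- For nearly replicable indices and large asset universes, we find the exact worst-case order of the tracking error of long-only least squares, with and without a norm constraint (Table 1). The lower bounds hold for every in-sample minimizer.
- We close the gap between the two restricted isometry bounds just quoted.

Section 2 states the main inequality, and Section 3 specializes it to long-only portfolios. Section 4 treats index tracking, and Section 5 treats subsampled unitary matrices. Section 6 concludes. The theorems are proved in the Appendix.

## 2 Generalization Error Bound with a Convex Regularizer

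### 2.1 Setting

A scenario $\xi$ consists of a return vector $R\in\mathbb R^n$ and possibly other data, such as an index return $I$. We observe i.i.d. scenarios $\xi_1,\dots,\xi_T$. The true and empirical expectations are denoted by $\mathbb E$ and $\mathbb E_T$, and we put
$$\|g\|_P:=(\mathbb Eg^2)^{1/2},\qquad \|g\|_T:=(\mathbb E_Tg^2)^{1/2}.$$
Logarithms are natural unless a base is shown. The letter $c$ denotes a positive absolute constant that may change from line to line.

Let $\Pi\subset\mathbb R^n$ be compact and convex. We call a continuous function $\Omega:\Pi\to[0,\infty)$ a *regularizer* if
$$\Omega(s\pi+(1-s)\pi')\le s\Omega(\pi)+(1-s)\Omega(\pi')-\tfrac12s(1-s)\{R^\top(\pi-\pi')\}^2\tag{1}$$
for all $\pi,\pi'\in\Pi$, all $s\in[0,1]$ and all scenarios.

A *loss* is a measurable function $f_\pi(\xi)=h(R^\top\pi,\xi)$, where each $h(\cdot,\xi):\mathbb R\to[0,1]$ is 1-Lipschitz. For long-only portfolios with asset and index returns in $[-1,1]$, examples are the rescaled negative return $(1-R^\top\pi)/2$ and the rescaled tracking error $|I-R^\top\pi|/2$.

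### 2.2 The Main Inequality

**Theorem 1** *Let $\Omega$ be a regularizer and $f$ a loss. Let $\psi:[0,1]\to\mathbb R$ be convex with a 1-Lipschitz derivative, and suppose $\psi(0)=\psi'(0)=0$. For $1\le K\le T$ and $\delta\in(0,1)$, put*
$$r:=\sqrt{\frac{K\log(eT/K)+\log(8/\delta)}{T}}.$$
*With probability at least $1-\delta$, every $\pi\in\Pi$ with $\Omega(\pi)\le K$ satisfies*
$$|\mathbb E\psi(f_\pi)-\mathbb E_T\psi(f_\pi)|\le74\,r\,\big(\|\psi'(f_\pi)\|_P+\|\psi'(f_\pi)\|_T\big)+4r^2.\tag{2}$$

The proof is in the Appendix. The right-hand side involves the mean square of $\psi'$ rather than its maximum. It is therefore small when the tracking error is small, or when $\psi$ responds only to rare losses.

**Remark 1** The proof approximates $\pi$ on the sample to accuracies $2^{-1},2^{-2},\dots$ by mirror-descent corrections. Zhang (2002) used such corrections to bound covering numbers at one accuracy. Decompositions by magnitude are central in Bourgain (2014) and Haviv and Regev (2017). That convexity can improve on scale-by-scale covering is known from Guédon et al. (2008) and van Handel (2018). The Euclidean quadratic case of (2) is essentially the inequality of Rudelson (1999).

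Two steps give the improvement here. A single run of corrections serves all accuracies, so the budget $K$ is spent only once. In addition, $\psi$ is decomposed into differences of tangent lines, each of which is affine in the loss.

## 3 Long-Only Portfolios with a Norm Constraint

In Sections 3 and 4, $\Pi$ is the simplex $\{\pi\ge0:\sum_j\pi_j=1\}$ and all returns lie in $[-1,1]$.

For $\beta\in(0,1)$, let $\alpha_\beta(\pi)$ be the $\beta$-VaR, i.e., the lower $\beta$-quantile of $f_\pi$. The $\beta$-CVaR is
$$\phi_\beta(\pi):=\min_a\Big\{a+\frac{\mathbb E[f_\pi-a]^+}{1-\beta}\Big\},$$
and the minimum is attained at $a=\alpha_\beta(\pi)$ (Rockafellar and Uryasev 2002). The empirical versions are $\alpha^T_\beta$ and $\phi^T_\beta$. Define
$$K(\pi):=\min\{T,\log(en\|\pi\|_2^2)\},\qquad r(\pi):=\sqrt{\frac{K(\pi)\log(eT/K(\pi))+\log(8/\delta)}{T}}.$$
Note that $K(\pi)\ge1$ and that $r(\pi)$ is nondecreasing in $\|\pi\|_2$.

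**Corollary 1** *Let the returns lie in $[-1,1]$ and let $f$ be a loss. With probability at least $1-\delta$, the following hold for all long-only $\pi$, all $\beta\in(0,1)$ and all $\theta\in\mathbb R$:*
$$\big|\|f_\pi\|_P-\|f_\pi\|_T\big|\le c\,r(\pi),\tag{3}$$
$$|\phi_\beta(\pi)-\phi^T_\beta(\pi)|\le\frac{c\,r(\pi)}{\sqrt{1-\beta}},\tag{4}$$
$$\sqrt{\mathbb P\{f_\pi>\theta\}}\le\sqrt{1-\beta}+\frac{c\,r(\pi)}{\theta-\alpha^T_\beta(\pi)}\quad\text{if }\theta>\alpha^T_\beta(\pi).\tag{5}$$

*Proof.* The claims are trivial if $r(\pi)\ge1$, so assume $r(\pi)<1$. Let $\Omega(\pi)=\sum_j\pi_j\log(n\pi_j)$. It satisfies (1) by Pinsker's inequality, because $|R^\top v|\le\|v\|_1$. Jensen's inequality gives $\Omega(\pi)\le\log(n\|\pi\|_2^2)$.

For $a,s\in[0,1]$, put
$$g_{a,s}(y):=\min\{[y-a]^+,s\},\qquad H_{a,s}(y):=\int_0^yg_{a,s}(z)\,dz.$$
For each integer $K\le T$, let $m=\lceil T/K\rceil$. For all $a,s\in\{0,1/m,\dots,1\}$, apply Theorem 1 twice: to the loss $g_{a,s}\circ f$ with $\psi(y)=y^2/2$, and to the loss $f$ with $\psi=H_{a,s}$. Give each application the failure probability $\delta/\{4K^2(m+1)^2\}$. These probabilities sum to less than $\delta$, and the substitution changes $r$ only by a constant factor.

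Given $\pi$, take $K=\lceil K(\pi)\rceil$ and write $r=r(\pi)$. For $x,y\ge0$, the inequality $|x^2-y^2|\le c\{r(x+y)+r^2\}$ implies $|x-y|\le cr$. The two applications therefore give
$$\big|\|g_{a,s}(f_\pi)\|_P-\|g_{a,s}(f_\pi)\|_T\big|\le cr,\tag{6}$$
$$|(\mathbb E-\mathbb E_T)H_{a,s}(f_\pi)|\le cr\min\{\|g_{a,s}(f_\pi)\|_P,\|g_{a,s}(f_\pi)\|_T\}+cr^2.\tag{7}$$
On $[0,1]$, both $g_{a,s}$ and $H_{a,s}$ are 1-Lipschitz in each parameter. Since $1/m\le2r^2$, (6) and (7) extend to all $a,s\in[0,1]$.

Taking $a=0$ and $s=1$ in (6) gives (3).

Next let $a=\alpha_\beta^T(\pi)$, so that $\|g_{a,s}(f_\pi)\|_T\le s\sqrt{1-\beta}$. If $\theta<1$, take $s=\theta-a$. Then $\|g_{a,s}(f_\pi)\|_P\ge s\sqrt{\mathbb P\{f_\pi>\theta\}}$, and (6) gives (5). For $\theta\ge1$, (5) is trivial.

For (4), take $s=r/\sqrt{1-\beta}$, which we may assume to be at most 1. We have
$$s[y-a-s/2]^+\le H_{a,s}(y)\le s[y-a]^+.$$
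Hence (7) yields
$$\phi_\beta(\pi)\le a+\frac s2+\frac{\mathbb EH_{a,s}(f_\pi)}{s(1-\beta)}\le\phi^T_\beta(\pi)+\frac s2+\frac{cr^2}{s(1-\beta)}\le\phi_\beta^T(\pi)+cs.$$
The reverse inequality follows by exchanging the two distributions and taking $a=\alpha_\beta(\pi)$. □

In the present setting, a purely Euclidean analysis has complexity $nC^2$. The short-sale constraint alone gives $\log(en)$. The two constraints together give $\log(enC^2)$, which does not grow with $n$ when $C$ is of order $1/\sqrt n$.

Inequality (5) concerns one margin and has the familiar form of margin bounds for voting classifiers (e.g., Gao and Zhou 2013). The gain over earlier work is in (3) and (4), to which losses of all magnitudes contribute.

## 4 Application to Tracking Portfolio

Let $I\in[-1,1]$ be the index return. Put $V(\pi):=\mathbb E(I-R^\top\pi)^2$, and let $V_T$ be its empirical version. We consider
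$$\min\{V_T(\pi):\pi\in\Pi,\ \|\pi\|_2\le C\},\tag{8}$$
where $1/\sqrt n\le C\le1$. The choice $C=1$ imposes only the short-sale constraint.

### 4.1 Matching Upper and Lower Bounds

**Corollary 2** *Fix $C$ with $K:=\log(enC^2)\le T$. Every measurable choice $\hat\pi$ of a solution to (8) and every feasible $\pi$ satisfy*
$$\mathbb EV(\hat\pi)\le2V(\pi)+c\,\frac{K\log(eT/K)}{T}.$$

*Proof.* Apply (3) to $\hat\pi$ and $\pi$, and use $V_T(\hat\pi)\le V_T(\pi)$. With probability at least $1-\delta$,
$$\sqrt{V(\hat\pi)}\le\sqrt{V(\pi)}+c\sqrt{\{K\log(eT/K)+\log(8/\delta)\}/T}.$$
Square this inequality and integrate the tail bound. □

**Theorem 2** *Let $D\ge1$ be an integer and $u\ge2$ a power of two. Suppose $Du^2\le T$ and $n\ge2^Du$. There is a distribution of $(I,R)$ on $[-1,1]^{n+1}$ with the following properties.*

*(a) The equally weighted portfolio has $V\le4D\log u/(uT)$.*

*(b) If $nC^2\ge2^{D+1}$, and in particular if $C=1$, then every measurable choice $\hat\pi$ of a solution to (8) has*
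$$\mathbb EV(\hat\pi)\ge\frac{D\log u}{8T}.$$
*The same holds if the objective of (8) is replaced by the mean absolute error.*

*(c) If $u\ge512$, then with probability at least $1/6$ some long-only $\pi$ with $n\|\pi\|_2^2\le2^{D+1}$ satisfies*
$$\sqrt{V(\pi)}-\sqrt{V_T(\pi)}\ge\frac16\sqrt{\frac{D\log u}{T}}.$$
*For this $\pi$ and some $\beta$ with $1-\beta\ge D\log u/(8T)$, the true $\beta$-CVaR of $|I-R^\top\pi|$ exceeds the empirical one by at least $1/2$.*

The proof is in the Appendix. If $u$ is the largest power of two with $Du^2\le T$, then $\log u$ is of order $\log(eT/D)$. Moreover, $K$ is of order $D$ when $nC^2=2^{D+1}$. Thus (3), (4) and the remainder in Corollary 2 are sharp up to constant factors. For (4), this refers to the bound that is uniform in $\beta$; we do not claim sharpness at each fixed $\beta$.

### 4.2 Choice of the Norm

We now compare (8) with the best possible rule. The next proposition adapts the stability argument of Srebro, Sridharan and Tewari (2010) and a standard lower bound. For $1<p\le2$, put
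$$\Omega_p(\pi):=\frac{n^{2-2/p}\|\pi\|_p^2}{2(p-1)},\qquad\hat\pi_p:=\arg\min_{\pi\in\Pi}\{TV_T(\pi)+6\Omega_p(\pi)\}.$$
The portfolio $\hat\pi_p$ solves the long-only tracking problem under a $p$-norm constraint with the data-dependent radius $\|\hat\pi_p\|_p$.

**Proposition 1** *(a) Let $\pi$ be long-only with $n\|\pi\|_2^2\le M$, and let $p=1+1/\log(eM)$. Then*
$$\mathbb EV(\hat\pi_2)\le2V(\pi)+\frac{6M}{T},\qquad\mathbb EV(\hat\pi_p)\le2V(\pi)+\frac{45\log(eM)}{T}.$$

*(b) Let $D\le T$ be a positive integer and $n\ge2^D$. For every portfolio rule there is a distribution on $[-1,1]^{n+1}$ under which the rule has $\mathbb EV\ge D/(4T)$, although some long-only $\pi$ with $n\|\pi\|_2^2\le2^{D+1}$ has $V(\pi)=0$.*

*Proof.* (a) For any $p\in(1,2]$, the function $\|\cdot\|_p^2/2$ is $(p-1)$-strongly convex in the $p$-norm (Ball, Carlen and Lieb 1994). Since $\|v\|_1\le n^{1-1/p}\|v\|_p$, the function $\Omega_p$ satisfies (1).

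Take $T+1$ observations. Let $x_t$ be the absolute error at observation $t$ of the portfolio fitted to all of them. Let $y_t$ be that of the portfolio fitted without observation $t$. Let $d_t\ge|y_t-x_t|$ be the absolute difference between the two portfolios' returns at $t$.

Adding the strong convexity inequalities at the two minimizers gives
$$6d_t^2\le y_t^2-x_t^2\le d_t(x_t+y_t).$$
Thus $y_t\le7x_t/5$. Exchangeability and the optimality of the full fit now give
$$\mathbb EV(\hat\pi_p)=\frac{\mathbb E\sum_ty_t^2}{T+1}\le\frac{2\,\mathbb E\sum_tx_t^2}{T+1}\le2V(\pi)+\frac{12\,\Omega_p(\pi)}{T}.$$
We have $\Omega_2(\pi)\le M/2$. For $p=1+1/\log(eM)$, Jensen's inequality gives $\sum_j\pi_j(n\pi_j)^{p-1}\le M^{p-1}\le e$. Hence $\Omega_p(\pi)\le(e^2/2)\log(eM)$.

(b) Take $D$ scenarios of probability $1/(2T)$ each, and let all returns vanish otherwise. For each sign pattern on these scenarios, include $\lfloor n/2^D\rfloor$ assets with that pattern of returns. Any remaining assets have return zero.

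Let the index follow a uniformly random sign pattern. Equal weights on the corresponding assets replicate it and satisfy the norm bound. On an unobserved scenario, every rule has conditional expected squared error at least 1. Its average risk is therefore at least
$$\frac D{2T}\Big(1-\frac1{2T}\Big)^T\ge\frac D{4T}.\qquad\square$$

A tuned Euclidean constraint thus attains the optimal order when $M$ is bounded. For a concentrated index it can fail, even if $C$ is chosen with knowledge of the true distribution.

**Theorem 3** *Let $D,u,T$ be as in Theorem 2, and let $n>2^{D+9}uT$. There is a distribution on $[-1,1]^{n+1}$ under which some long-only portfolio has $V\le D\log u/(uT)$, while*
$$\mathbb EV(\hat\pi)\ge\frac{D\log u}{512\,T}$$
*for every measurable, data-dependent choice of $C$ and of a solution $\hat\pi$ to (8).*

The proof is in the Appendix.

To summarize, let $T$ be large and $T^3\le n\le\exp(T^{1/4})$. Take $D=\lfloor\frac12\log_2n\rfloor$, and let $u$ be the largest power of two not exceeding $T^{1/3}$. Theorems 2 and 3 then apply, and their comparison portfolios have $V\le1/T$. Together with Corollary 2 and Proposition 1, they give Table 1.

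**Table 1:** Exact order of the worst-case expected MSE when some long-only $\pi^*$ has $V(\pi^*)\le1/T$, for $T^3\le n\le\exp(T^{1/4})$

| Rule | $n\Vert\pi^*\Vert_2^2\le4$ | Arbitrary $\pi^*$ |
|---|---|---|
| Short-sale constraint only | $\log n\,\log T/T$ | $\log n\,\log T/T$ |
| With a tuned 2-norm constraint | $1/T$ | $\log n\,\log T/T$ |
| With a tuned $p$-norm constraint | $1/T$ | $\log n/T$ |
| Best possible rule | $1/T$ | $\log n/T$ |

**Remark 2** The first column needs only $T\le n\le\exp(T^{1/4})$. It is a worst-case counterpart of the empirical finding of Gotoh and Takeda (2011). Tuning also matters. By Theorem 2 with $D=1$, fixing $C$ at the a priori bound $2/\sqrt n$ leaves an error of order $\log T/T$.

## 5 Application to Subsampled Unitary Matrices

**Corollary 3** *Let $U\in\mathbb C^{N\times N}$ be unitary with $|U_{ij}|\le B/\sqrt N$. Form $A$ from $T$ independent, uniformly chosen rows of $\sqrt{N/T}\,U$. Let $1\le k\le N$ and $\varepsilon,\delta\in(0,1)$, and suppose*
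$$T\ge c\,\frac{B^2k}{\varepsilon^2}\Big\{\log\frac{eN}{k}\,\log\frac{eB^2k}{\varepsilon^2}+\log\frac2\delta\Big\}.$$
*Then, with probability at least $1-\delta$, every unit vector $v\in\mathbb C^N$ with at most $k$ nonzero entries satisfies $\big|\|Av\|_2-1\big|\le\varepsilon$.*

*Proof.* Let $a$ be a random row of $\sqrt NU$, so that $\mathbb E|av|^2=1$. The real part of $av$ is a linear form in the $2N$ real coordinates of $v$, with coefficients bounded by $B$. Introduce $n=4N$ assets whose returns are these coefficients and their negatives, divided by $B$.

The real coordinates of $v$ have 1-norm at most $\sqrt{2k}$. Use their positive and negative parts, divided by $\sqrt{2k}$, as weights. Spread the remaining budget equally over all assets, which adds no return. The resulting long-only portfolio satisfies
$$R^\top\pi=\frac{\operatorname{Re}(av)}{B\sqrt{2k}},\qquad n\|\pi\|_2^2\le\big(\sqrt{2N/k}+1\big)^2\le\frac{6N}{k}.$$
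Apply (3) to the loss $|R^\top\pi|$, and argue likewise for the imaginary part, each time with failure probability $\delta/2$. With $K=\log(6eN/k)\le T$, the triangle inequality in $\mathbb R^2$ gives
$$\big|\|Av\|_2-1\big|\le cB\sqrt k\,\sqrt{\frac{K\log(eT/K)+\log(16/\delta)}{T}}.$$
Since $\log(ex)/x$ decreases for $x\ge1$, the assumption on $T$ makes the right-hand side at most $\varepsilon$. □

For fixed $B$, $\varepsilon$ and $\delta$, the number of rows is $O(k\log(ek)\log(eN/k))$. Błasiok et al. (2023) show that a randomly subsampled Walsh matrix has a $k$-sparse vector in its kernel unless it has $\Omega(k\log k\log(N/k))$ rows, provided that $\min\{k,N/k\}$ exceeds a fixed power of $\log N$. In that range, the order in Corollary 3 is optimal for the class of bounded unitary matrices. The Euclidean norm constraint is what produces $\log(eN/k)$ in place of $\log N$.

## 6 Concluding Remarks

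For bounded i.i.d. returns, a Euclidean norm constraint on a long-only portfolio enters the sharp generalization error bound through $\log(enC^2)$. In the setting of Table 1, the short-sale constraint alone is not minimax. A tuned Euclidean constraint is sufficient for a diversified index, and a $p$-norm with $p$ close to 1 covers concentrated indices as well.

These are worst-case statements with unoptimized constants, and they do not predict the size of the improvement in a particular market. Dependent observations, unbounded returns and the sharp form of (4) at a fixed $\beta$ are not treated here.

## A Proofs of Theorems

Let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs, and let $S\subset\mathbb R^T$ be nonempty and bounded. We use two standard facts.

*Contraction* (Ledoux and Talagrand 1991, Section 4.2). For 1-Lipschitz functions $g_t$,
$$\mathbb E\sup_{x\in S}\sum_t\epsilon_tg_t(x_t)\le\mathbb E\sup_{x\in S}\sum_t\epsilon_tx_t.$$

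*Concentration* (Boucheron, Lugosi and Massart 2013, Theorem 6.10). If $Z=\sup_{x\in S}\sum_t\epsilon_tx_t$ and $\|x\|_2\le L$ on $S$, then
$$\mathbb P\{Z>\mathbb EZ+L\sqrt{8w}\}\le e^{-w}\qquad(w>0).$$

Write $\Pi_K:=\{\pi\in\Pi:\Omega(\pi)\le K\}$.

**Lemma 1** *Under the assumptions of Theorem 1, fix scenarios $\xi_1,\dots,\xi_T$. Put $f_t(\pi)=f_\pi(\xi_t)$ and $\Lambda=K\log(eT/K)+\log(2/\delta)$. With probability at least $1-\delta$ over the signs, every $\pi\in\Pi_K$ satisfies*
$$\Big|\sum_t\epsilon_t\psi(f_t(\pi))\Big|\le25\sqrt\Lambda\,\Big(\sum_t\psi'(f_t(\pi))^2\Big)^{1/2}+2\Lambda.$$

*Proof.* **Step 1: the conjugate function.** For $\eta\in\mathbb R^n$, let
$$\Omega^*(\eta):=\max_{\pi\in\Pi}\{\eta^\top\pi-\Omega(\pi)\},$$
and fix a maximizer $q(\eta)$. Note that $\Omega^*(0)\le0$. By (1) and the optimality of $q(\eta)$,
$$\eta^\top\pi-\Omega(\pi)\le\Omega^*(\eta)-\tfrac12\{R_t^\top(\pi-q(\eta))\}^2.$$
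Adding $sR_t^\top\pi$ and maximizing over $\pi$ gives
$$\Omega^*(\eta+sR_t)\le\Omega^*(\eta)+sR_t^\top q(\eta)+s^2/2\qquad(s\in\mathbb R).\tag{9}$$

Fix $v\in\mathbb R^T$ and $\lambda>0$. Applying (9) once for each sign gives $\mathbb E\,\Omega^*(\lambda\sum_t\epsilon_tv_tR_t)\le\lambda^2\|v\|_2^2/2$. Hence, as in Kakade, Sridharan and Tewari (2008),
$$\mathbb E\sup_{\pi\in\Pi_K}\sum_t\epsilon_tv_tR_t^\top\pi\le\frac K\lambda+\frac{\lambda\|v\|_2^2}2.$$
Optimizing over $\lambda$ and using contraction, we obtain
$$\mathbb E\sup_{\pi\in\Pi_K}\sum_t\epsilon_tv_tf_t(\pi)\le\sqrt{2K}\,\|v\|_2.\tag{10}$$

**Step 2: one run of corrections for all accuracies.** Put $\gamma_j=2^{-j}$, and let $J$ be the least positive integer with $\gamma_J^2\le K/T$. Then $J\le\log(eT/K)$.

Given $\pi\in\Pi_K$, start from $\eta=0$ and perform stages $j=1,\dots,J$ without resetting $\eta$. In stage $j$, as long as some $t$ satisfies $|R_t^\top(\pi-q(\eta))|>\gamma_j$, take the least such $t$ and update
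$$\eta\leftarrow\eta+\gamma_j\operatorname{sign}\{R_t^\top(\pi-q(\eta))\}\,R_t.$$
The potential $\Omega(\pi)+\Omega^*(\eta)-\eta^\top\pi$ is nonnegative and is initially at most $K$. By (9), each update in stage $j$ lowers it by at least $\gamma_j^2/2$. All stages therefore terminate, and the numbers $N_j$ of updates satisfy
$$\sum_{j=1}^JN_j\gamma_j^2\le2K.\tag{11}$$

Let $q_j$ be the value of $q(\eta)$ at the end of stage $j$. Then $|f_t(\pi)-f_t(q_j)|\le\gamma_j$ for all $t$.

Let $\nu_j\in\mathbb Z_{\ge0}^{2T}$ count how often each pair of an index $t$ and a sign is used in stage $j$. We call $\tau_j=(\nu_1,\dots,\nu_j)$ the *record of length $j$* of $\pi$. Because the updates are additive, $\tau_j$ determines $q_1,\dots,q_j$. The records do not depend on $\epsilon_1,\dots,\epsilon_T$.

**Step 3: tangent lines.** Define
$$z_{0t}=0,\qquad z_{jt}=\max\{z_{j-1,t},\ f_t(q_j)-\gamma_j\}.$$
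These numbers are nondecreasing in $j$, and
$$0\le f_t(\pi)-z_{jt}\le2\gamma_j\qquad(0\le j\le J).$$
Let $L_{jt}$ be the tangent line of $\psi$ at $z_{jt}$, so that $L_{0t}=0$. Put
$$v_{jt}=\psi'(z_{jt})-\psi'(z_{j-1,t})\ge0,\qquad\Delta_{jt}(\pi)=(L_{jt}-L_{j-1,t})(f_t(\pi)).$$
The affine function $L_{jt}-L_{j-1,t}$ is determined by $\tau_j$, and its slope is $v_{jt}$. Since $\psi'$ is absolutely continuous,
$$0\le\Delta_{jt}(\pi)=\int_{z_{j-1,t}}^{z_{jt}}(f_t(\pi)-z)\,\psi''(z)\,dz\le4\gamma_jv_{jt}.\tag{12}$$
The $v_{jt}$ are nonnegative and $\sum_jv_{jt}\le\psi'(f_t(\pi))$. Writing $v_j=(v_{jt})_t$, we get
$$\sum_j\|v_j\|_2^2\le\sum_t\psi'(f_t(\pi))^2=:G^2.\tag{13}$$
Finally, $0\le\psi''\le1$ almost everywhere, so
$$0\le\psi(f_t(\pi))-\sum_{j=1}^J\Delta_{jt}(\pi)\le2\gamma_J^2\le\frac{2K}T.\tag{14}$$

**Step 4: a weighted union bound.** For each record $\tau$ of length $j$ that occurs, let $Z_\tau^\pm$ be the supremum of $\pm\sum_t\epsilon_t\Delta_{jt}(\pi)$ over all $\pi\in\Pi_K$ with that record.

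On this set of portfolios, $\Delta_{jt}(\pi)$ equals $v_{jt}f_t(\pi)$ plus a constant, and $v_j$ is fixed. Thus $\mathbb EZ_\tau^\pm\le\sqrt{2K}\|v_j\|_2$ by (10). Put
$$w(\tau):=\log\frac2\delta+3jK+\log\frac{eT}K\,\sum_{i\le j}N_i.$$
By (12) and concentration, each of the two inequalities
$$Z_\tau^\pm\le\|v_j\|_2\Big(\sqrt{2K}+\gamma_j\sqrt{128\,w(\tau)}\Big)\tag{15}$$
fails with probability at most $e^{-w(\tau)}$. Moreover,
$$\sum_{\nu\in\mathbb Z_{\ge0}^{2T}}\Big(\frac K{eT}\Big)^{\|\nu\|_1}=\Big(1-\frac K{eT}\Big)^{-2T}\le e^{2K}.$$
The total failure probability over both signs and all records is therefore at most $\delta\sum_{j\ge1}e^{-jK}<\delta$.

**Step 5: summation.** For the records of any one portfolio, (11) gives
$$\sum_j\gamma_j^2w(\tau_j)\le\frac13\log\frac2\delta+\frac43K+\frac43\log\frac{eT}K\sum_iN_i\gamma_i^2\le4\Lambda.$$
Suppose that all the inequalities (15) hold. Sum them over $j$, and use (13), (14) and the Cauchy–Schwarz inequality:
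$$\Big|\sum_t\epsilon_t\psi(f_t(\pi))\Big|\le2K+G\big(\sqrt{2KJ}+\sqrt{512\Lambda}\big)\le2\Lambda+25G\sqrt\Lambda.\qquad\square$$

**Proof of Theorem 1.** Take an independent second sample of size $T$, with empirical expectation $\mathbb E'_T$. Let $a$, $a_T$ and $a'_T$ be the root mean squares of $\psi'(f_\pi)$ under the true distribution and the two samples.

Apply Lemma 1 to each sample, with the same signs and with $\delta/4$ in place of $\delta$. Exchanging corresponding observations of the two samples changes neither their joint law nor $a_T^2+a_T'^2$. Since $25\sqrt2<36$, it follows that, with probability at least $1-\delta/2$,
$$|(\mathbb E_T-\mathbb E_T')\psi(f_\pi)|\le36r\,(a_T^2+a_T'^2)^{1/2}+4r^2\quad\text{for all }\pi\in\Pi_K.\tag{16}$$

Condition on a first sample for which (2) fails at some $\pi$. By continuity, $\pi$ can be chosen from a fixed countable dense subset of $\Pi_K$. Since $0\le\psi(y)\le y\psi'(y)\le\psi'(y)$, the variance of $\psi(f_\pi)$ is at most $a^2$. By the inequalities of Chebyshev and Markov, with conditional probability at least $1/2$,
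$$|(\mathbb E_T'-\mathbb E)\psi(f_\pi)|\le2a/\sqrt T\le2ra\qquad\text{and}\qquad a'_T\le2a.$$
These two inequalities and (16) would imply (2). Hence (16) fails with conditional probability at least $1/2$. The probability that (2) fails is therefore at most $\delta$. □

**Proof of Theorem 2.** We use the coupon collector effect, as is common in margin lower bounds (e.g., Grønlund et al. 2019). An additional linear identity forces every minimizer to move its error to the unobserved scenarios.

*The market.* Let $X$ be a vector space over $\mathbb F_2$ with $u$ elements, and put $\rho=1-u^{-1/T}$. Then
$$\frac{\log u}{2T}\le\rho\le\frac{\log u}T,\qquad Du\rho\le\frac12.$$
Give probability $\rho$ to each scenario $(b,x)\in\{1,\dots,D\}\times X$, and call $b$ its *row*. The remaining probability goes to a null scenario, in which all asset and index returns vanish.

In scenario $(b,x)$, let $I=-1/(u-1)$. For $\sigma\in\{\pm1\}^D$ and $y\in X\setminus\{0\}$, an asset of type $(\sigma,y)$ has return $\sigma_b(-1)^{x\cdot y}$. Include $\lfloor n/(2^D(u-1))\rfloor$ assets of each type. These make up at least half of the universe, and the other assets have return zero.

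The equally weighted portfolio has return zero. Its MSE is $Du\rho/(u-1)^2\le4D\rho/u$, which proves (a).

*The attainable errors.* Let $E_\pi(b,x)=R^\top\pi-I$. The returns of each asset sum to zero along each row. Hence, for every $\pi$ and $b$,
$$\sum_xE_\pi(b,x)=\omega:=\frac u{u-1}.\tag{17}$$

Given $x_1,\dots,x_D\in X$, put equal weights on all assets whose type satisfies $\sigma_b=(-1)^{x_b\cdot y}$ for every $b$. This portfolio holds at least $n/2^{D+1}$ assets. By the orthogonality of characters, its error at $(b,x)$ is $\omega$ if $x=x_b$ and zero otherwise. Taking convex combinations shows the following:

$(*)$ Every nonnegative array with row sums $\omega$ is the error array of a long-only portfolio with $n\|\pi\|_2^2\le2^{D+1}$.

*Proof of (b).* Let $m_b$ be the number of unobserved scenarios in row $b$, and call the row *open* if $m_b\ge1$. We have
$$\mathbb Em_b=u(1-\rho)^T=1,\qquad\mathbb Em_b^2=1+u(u-1)(1-2\rho)^T\le2.$$

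Let $E$ be the error array of a minimizer, and form a new array as follows.

- In each open row, put all of $\omega$ on one unobserved scenario.
- In each other row, rescale $|E(b,\cdot)|$ so that it sums to $\omega$. By (17), the scaling factor is at most 1.

The new array is feasible by $(*)$, and it increases no observed absolute error. Optimality therefore forces $E$ to vanish at every observed scenario of every open row. This holds for both the squared and the absolute objective.

By (17) and the Cauchy–Schwarz inequality,
$$V(\hat\pi)\ge\rho W,\qquad W:=\sum_{b\text{ open}}\frac1{m_b}.$$
For integers $m\ge1$ we have $1/m\ge m(3-m)/4$, and the right-hand side vanishes at $m=0$. Thus $\mathbb EW\ge D/4$, which proves (b).

*Proof of (c).* Each row is open with probability at least $(\mathbb Em_b)^2/\mathbb Em_b^2\ge1/2$. So at least $D/4$ rows are open with probability at least $1/3$. By Markov's inequality, the equally weighted portfolio has $V_T\le24D\rho/u$ with probability at least $5/6$. Both events occur with probability at least $1/6$.

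Use $(*)$ to choose $\pi$ with error $\omega$ at one unobserved scenario of each open row, and with constant error $1/(u-1)$ in the other rows. Its observed errors are no larger than those of the equally weighted portfolio. On the two events, for $u\ge512$,
$$\sqrt{V(\pi)}-\sqrt{V_T(\pi)}\ge\Big(\frac12-\sqrt{\frac{24}u}\Big)\sqrt{D\rho}\ge\frac14\sqrt{D\rho}\ge\frac16\sqrt{\frac{D\log u}T}.$$
At $1-\beta=D\rho/4$, the true CVaR of the absolute error is at least 1, while the empirical CVaR is at most $1/(u-1)$. □

**Proof of Theorem 3.** Use the preceding market with $n-1$ assets. Add an asset 0 with return 1 in the null scenario and return 0 elsewhere. Change the index to $1/2$ in the null scenario and $-1/\{4(u-1)\}$ elsewhere. Every error array now has row sums $\omega/4$.

The portfolio with weight $1/2$ on asset 0 and equal weights on the other assets has $V\le D\rho/(4u)$, as required.

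We show that $V(\hat\pi)\ge\rho W/64$ for every sample, every $C$ and every solution $\hat\pi$ of (8). Let $w$ be the weight of asset 0 in $\hat\pi$. If $|w-1/2|>1/4$, then the null scenario alone gives $V(\hat\pi)\ge1/32\ge\rho W/64$.

Otherwise put $\zeta=1/(64uT)$. Modify the error array $E$ of $\hat\pi$ as in the proof of Theorem 2(b), with $\omega/4$ in place of $\omega$. The modified array is attained by the portfolio $\pi'$ that consists of

- weight $w-\zeta$ on asset 0,
- weight $1/4$ on a portfolio supplied by $(*)$, and
- the remaining weight, spread equally over the $n-1$ original assets.

Since $w\ge1/4$ and $2^{D+1}/(n-1)\le\zeta/4$,
$$\|\pi'\|_2^2\le(w-\zeta)^2+\frac{2^{D+1}}{n-1}\le w^2\le C^2.$$
Thus $\pi'$ is feasible.

Passing from $\hat\pi$ to $\pi'$ raises the total squared error on the null observations by at most $T\zeta$. It removes all observed errors in open rows and increases no other observed error. By optimality, the squares of $E$ at the observed scenarios of the open rows sum to at most $T\zeta$.

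In each open row, the observed entries of $E$ therefore sum to at most $\sqrt{uT\zeta}=1/8$ in absolute value. The unobserved entries must then sum to at least $1/8$, and the Cauchy–Schwarz inequality gives $V(\hat\pi)\ge\rho W/64$. The theorem follows from $\mathbb EW\ge D/4$ and $\rho\ge\log u/(2T)$. □
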